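# Suppressed States and the Conic Complexity of Robust Rank-Dependent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Laeven and den Hertog (2025) reformulate robust rank-dependent models with $m$ states through a composite uncertainty set that has one nonlinear constraint for each nontrivial event. We ask how many conic constraints an exact description of this set needs when auxiliary variables and linear constraints are free. We assume that the distortion is continuous, with a continuous negative second derivative on $(0,1)$, and that all functions and cones are o-minimal, as the standard ones are.

The answer is governed by the largest number $\kappa$ of states to which a single distribution in the $\phi$-divergence ball assigns probability zero. Cones of orders $n_1,\dots,n_N$ must satisfy $\sum_k2^{n_k}\ge2^{\kappa+1}$. Here an $n\times n$ semidefinite block has order $n$, and any cone has order at most half its dimension, rounded up. For three-dimensional cones, the bound is attained up to a factor polynomial in $m$, and $3m-2$ cones suffice when $\kappa=0$. For quadratic distortions, it is attained up to a polynomial factor by semidefinite blocks of every order from $2$ to $\kappa+2$.

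We also show that a robust counterpart needs $2^{m-n}$ cones of order $n$ if it serves all nominal distributions and radii and these data enter only linearly in its objective. The counterpart of Jin et al. is of this kind, and is optimal within a factor $4+o(1)$ for three-dimensional cones. We claim no lower bound for counterparts tailored to a single divergence ball.

*OR/MS Classification*: Programming: nonlinear, stochastic. Decision analysis: risk.

## 1 Introduction

Rank-dependent models (Quiggin, 1982) weigh outcomes by distorted cumulative probabilities. Distributionally robust models protect a decision against errors in the probabilities themselves. Jin, Laeven and den Hertog (2025), henceforth JLH, combine the two. They study the constraint

$$\sup_{q\in\mathcal D_\phi(p,r)}\rho_{h,q}(z)\le c,\tag{1}$$

where $z\in\mathbb R^m$ lists the utility losses in $m$ states, $h$ is a distortion function, and $\mathcal D_\phi(p,r)$ is a $\phi$-divergence ball. For concave $h$, their Theorem 1 turns (1) into the requirement that $z^T\bar q\le c$ on the *composite uncertainty set*

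$$\mathcal U_{\phi,h}(p)=\Big\{(q,\bar q):\ q\in\mathcal D_\phi(p,r),\ \ \mathbf 1^T\bar q=1,\ \ \sum_{i\in J}\bar q_i\le h\Big(\sum_{i\in J}q_i\Big)\ \ \forall J\subseteq[m]\Big\}.\tag{2}$$

Their Theorem 2 dualizes (2). The resulting robust counterpart has $2^m-2+m$ three-dimensional conic constraints, so for larger $m$ they turn to approximations.

It is not evident that so many cones are needed. Auxiliary variables can give exponential savings, as JLH themselves show for piecewise-linear $h$. In this paper, we determine how far the number of cones can be reduced when $h$ is curved. Linear constraints are not counted, and we measure a cone by its *order* (Definition 2). The key parameter is the largest number $\kappa$ of zero coordinates of a vector in $\mathcal D_\phi(p,r)$.

Under the smoothness and o-minimality assumptions of Section 2.3, our contributions are the following.

- Every representation of (2) by cones of orders $n_1,\dots,n_N$ satisfies $\sum_k2^{n_k}\ge2^{\kappa+1}$.
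- A matching construction uses $O(m^42^\kappa)$ three-dimensional cones built from $h$ and $\phi$. When $\kappa=0$, as for the Burg entropy at any radius, $3m-2$ cones suffice.
- For quadratic $h$, we determine the whole trade-off between the number and the order of semidefinite blocks. Up to a factor polynomial in $m$, the required number of blocks of order $n\ge2$ is $2^{\max\{\kappa-n,0\}}$.
- Consider robust counterparts in which $(p,r)$ enters only linearly in the objective, as it does in JLH. For $2\le n\le m$, the least number of cones of order at most $n$ in such a counterpart lies between $2^{m-n}$ and $2^{m-n+2}+m$.

### 1.1 Related Literature

Conic counterparts for $\phi$-divergence balls are developed by Ben-Tal et al. (2013). Bayraksan and Love (2015) classify divergences by whether they can *suppress* a scenario, that is, give it probability zero. We borrow their term. Compact linear descriptions of the set of distorted probabilities are known for a fixed uniform distribution (Bertsimas and Brown, 2009), and similarly for the cores of certain fixed $k$-additive games (Grabisch and Tiwary, 2026). In (2) the distribution varies, which makes the set curved.

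Our lower bound starts from the factorization method of Yannakakis (1991) and Gouveia et al. (2013). The closest quantitative bound in that literature is due to Fawzi and Parrilo (2013). They show that the correlation polytope needs exponentially many semidefinite blocks of any fixed order, with a base that tends to one as the order grows. Exponential bounds for unrestricted blocks have since been obtained for combinatorial problems (see, e.g., Kothari and Lin, 2026). These results concern polytopes, which cost nothing when linear constraints are free.

Fawzi (2019), Averkov (2019) and Saunderson (2020) show that certain sets have no representation at all by small cones. From them we take the idea of forcing the rank of a factor to grow. Their obstruction cannot apply to (2), which does have such a representation. We use the curvature of the slack function in addition to its zeros. The study of a factorization along a generic tangent of a plane curve also appears in Scheiderer (2021), where it yields representations.

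Our constructions use folding in the spirit of Ben-Tal and Nemirovski (2001), hashing as in color-coding (Alon et al., 1995), and the convex hull of a union (Balas, 1998).

Section 2 fixes the setting. Section 3 states the lower bounds, and Sections 4 and 5 the matching constructions. Section 6 gives examples and Section 7 concludes. All proofs are in Electronic Companion EC.1.

## 2 Setup and Notation

### 2.1 Rank-Dependent Evaluation

Let $m\ge2$ and $[m]=\{1,\dots,m\}$, and let $\Delta_m$ be the probability simplex. We write $q(J)=\sum_{i\in J}q_i$. For a concave distortion $h$ and $q\in\Delta_m$, define

$$M_h(q)=\{\bar q\in\mathbb R^m:\ \mathbf 1^T\bar q=1,\ \bar q(J)\le h(q(J))\ \ \forall J\subseteq[m]\},\qquad \rho_{h,q}(z)=\max_{\bar q\in M_h(q)}z^T\bar q .$$

The constraints imply $\bar q\ge0$. For a convex set $\mathcal D\subseteq\Delta_m$, put

$$\mathcal U_h(\mathcal D)=\{(q,\bar q):q\in\mathcal D,\ \bar q\in M_h(q)\}.$$

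A *ranking* $\pi$ is a linear order of the states, and a *prefix* is an initial segment of it. Divide $[0,1]$ into consecutive intervals of lengths $q_i$ in the order $\pi$, and let $\bar q^\pi_i$ be the increment of $h$ over the interval of state $i$. Then $\bar q^\pi(J)=h(q(J))$ for every prefix $J$. Since $J\mapsto h(q(J))$ is submodular, the greedy theorem of Edmonds (1970) gives

$$M_h(q)=\operatorname{conv}\{\bar q^\pi:\pi\text{ a ranking}\}.\tag{3}$$

### 2.2 Ambiguity Sets and Suppressed States

For $p\in\Delta_m$ with positive entries and $r>0$, let

$$\mathcal D_\phi(p,r)=\Big\{q\in\Delta_m:\sum_ip_i\,\phi(q_i/p_i)\le r\Big\}.$$

Thus $\mathcal U_{\phi,h}(p)=\mathcal U_h(\mathcal D_\phi(p,r))$. The ball itself is described by $m$ three-dimensional cones, each the closed epigraph of the perspective of $\phi$.

**Definition 1.** The *suppression number* $\kappa$ of a nonempty set $\mathcal D\subseteq\Delta_m$ is the largest number of zero coordinates of a vector in $\mathcal D$.

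For a ball, $\kappa$ is easy to compute. By Jensen's inequality, the least divergence of a vector that vanishes on a nonempty set $Z\ne[m]$ is attained by conditioning $p$ on $[m]\setminus Z$. It equals $\psi(p(Z))$, where

$$\psi(x)=x\,\phi(0)+(1-x)\,\phi\big(1/(1-x)\big).\tag{4}$$

If $\phi(0)=\infty$, then $\kappa=0$. Otherwise $\psi$ is convex and non-decreasing with $\psi(0)=0$. In that case $\kappa$ is the largest $k<m$ for which the sum $x$ of the $k$ smallest $p_i$ satisfies $\psi(x)\le r$.

### 2.3 Representations, Terminology and Assumptions

A *representation* of a convex set $C$ by closed, convex, pointed cones $K_1,\dots,K_N$ is an identity

$$C=\{x:\ \exists y,\ \ A_0(x,y)\ge0,\ \ A_k(x,y)\in K_k\ \ \forall k\in[N]\},\tag{5}$$

with affine maps $A_0,\dots,A_N$. The numbers of auxiliary variables and of linear inequalities are finite but otherwise unrestricted.

**Definition 2.** The *order* $\operatorname{ord}(K)$ is $n$ if $K$ is the cone of $n\times n$ positive semidefinite matrices. It is $2$ if $K$ is a second-order cone of any dimension at least three. For every other cone it is $\lceil(\dim K)/2\rceil$. We write $N_n(C)$ for the least number of cones of order at most $n$ in a representation of $C$.

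The exponential cone and the three-dimensional power cones have order two. Cones of order one are polyhedral, and we absorb them into $A_0$.

Three assumptions are in force throughout.

**Assumption 1.** The distortion $h$ is continuous and non-decreasing on $[0,1]$, with $h(0)=0$ and $h(1)=1$. On $(0,1)$ it is twice continuously differentiable, with $h''<0$.

**Assumption 2.** The function $\phi$ is convex and finite on $(0,\infty)$, with $\phi(1)=0$ and $\phi(t)>0$ for $t\ne1$. We set $\phi(0)=\lim_{t\downarrow0}\phi(t)$, which may be infinite.

**Assumption 3.** The functions $h$ and $\phi$, and all cones in a representation, are definable with real parameters in one fixed o-minimal expansion of the real field.

Assumption 3 admits everything defined by finitely many polynomials, exponentials, logarithms and real powers (Wilkie, 1996). The assumptions cover all divergences tabulated by JLH, and all their tabulated distortions except the piecewise-linear ones.

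## 3 Lower Bounds

### 3.1 The Composite Uncertainty Set

Our basic result has the form of Kraft's inequality for prefix codes.

**Theorem 1.** *Let $\mathcal D\subseteq\Delta_m$ be convex. Suppose that it contains a neighborhood, relative to $\Delta_m$, of a vector with exactly $d\le m-2$ zero coordinates. Then every representation of $\mathcal U_h(\mathcal D)$ satisfies*

$$\sum_{k=1}^N2^{\operatorname{ord}(K_k)}\ge2^{d+2}.$$

*In particular, for $\mathcal D=\Delta_m$ the sum is at least $2^m$.*

The idea is as follows. Give the $d$ suppressed states rapidly decreasing masses, and rank them so that smaller states lie closer to the end of a prefix $J$. Some cone must supply the curvature of the constraint of $J$. Now take an event $J'$ that differs from $J$ only in these states. At the scale of the largest state on which they differ, $J'$ looks like a prefix with a slightly different probability. A cone that treated $J$ and $J'$ alike would contribute a slack with two nearby minima of value almost zero. These merge in the limit and destroy the curvature. So the cone must spend one unit of order each time the family of events that it serves splits in two.

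**Theorem 2.** *Let $\kappa$ be the suppression number of $\mathcal D_\phi(p,r)$. Every representation of $\mathcal U_{\phi,h}(p)$ satisfies $\sum_k2^{\operatorname{ord}(K_k)}\ge2^{\kappa+1}$. Hence $N_n(\mathcal U_{\phi,h}(p))\ge2^{\kappa+1-n}$ for all $n\ge2$.*

On the whole simplex, Theorem 1 is sharp within a factor of four for every $h$ and every order up to $m$.

**Example 1.** Let $2\le n\le m$ and fix a set $A$ of $n-2$ states. For each $P\subseteq[m]\setminus A$, the constraints of the events $J$ with $J\setminus A=P$ involve only $q(P)$, $\bar q(P)$ and $(q_i,\bar q_i)_{i\in A}$. Together with the simplex bounds, they define a compact convex set in $\mathbb R^{2n-2}$. This set is a section of a cone of dimension $2n-1$. Therefore

$$2^{m-n}\le N_n(\mathcal U_h(\Delta_m))\le2^{m-n+2}.$$

### 3.2 The Robust Counterpart

In Theorem 2 of JLH, the data $(p,r)$ appear in a single inequality, and they appear there linearly. We formalize this property.

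**Definition 3.** A *uniform robust counterpart* is a set $\mathcal Q\subseteq\mathbb R^m\times\mathbb R\times\mathbb R^m\times\mathbb R$ such that, for all $z\in\mathbb R^m$, all positive $p\in\Delta_m$ and all $r>0$,

$$\sup_{q\in\mathcal D_\phi(p,r)}\rho_{h,q}(z)=\inf\{c_0+\tau^Tp+\gamma r:\ (z,c_0,\tau,\gamma)\in\mathcal Q\}.\tag{6}$$

The counterpart of JLH takes this form when $\tau_i$ is an epigraph variable for their $i$-th term $\gamma\phi^*(\cdot/\gamma)$.

**Theorem 3.** *Every representation of a uniform robust counterpart satisfies $\sum_k2^{\operatorname{ord}(K_k)}\ge2^m$. For $2\le n\le m$, the least number of cones of order at most $n$ in such a counterpart lies between $2^{m-n}$ and $2^{m-n+2}+m$.*

Thus no uniform counterpart can replace the $2^m-2+m$ cones of JLH by fewer than $2^{m-2}$ second-order, exponential or three-dimensional power cones. This holds for every divergence under Assumption 2.

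**Remark 1.** For one fixed pair $(p,r)$, constraint (1) depends only on the projection of (2) onto $\bar q$. Theorems 2 and 3 give no lower bound for this projection. For uniform $p$, for instance, it is permutation invariant, and sorting techniques become available (Kim et al., 2022).

For some fixed ambiguity sets, the obstruction does survive the projection. One example is the set of all symmetric distributions on a symmetric support.

**Proposition 1.** *Let $m\ge4$ be even and let $\mathcal D=\{q\in\Delta_m:q_i=q_{m+1-i}\ \forall i\}$. Every representation of $\{(z,c):\sup_{q\in\mathcal D}\rho_{h,q}(z)\le c\}$ satisfies $\sum_k2^{\operatorname{ord}(K_k)}\ge2^{m/2}$.*

## 4 Attaining the Bound I: Three-Dimensional Cones

We next show that suppression is the only reason why (2) needs exponentially many cones. Let $\mathcal D$ be compact, with suppression number $\kappa$. The $(\kappa+1)$-th smallest coordinate is continuous and positive on $\mathcal D$. Hence there is a $\delta\in(0,1/2)$ such that

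$$\text{every }q\in\mathcal D\text{ has at most }\kappa\text{ coordinates smaller than }\delta.\tag{7}$$

**Theorem 4.** *Let $\mathcal D\subseteq\Delta_m$ be compact and convex, with suppression number $\kappa$. Apart from the constraint $q\in\mathcal D$, the set $\mathcal U_h(\mathcal D)$ can be represented by at most $16m^42^\kappa$ three-dimensional cones. The representation has at most $C(h,\delta)\,m^52^\kappa$ variables and linear constraints, where the constant depends only on $h$ and $\delta$. If $\kappa=0$, then $2(m-1)$ cones suffice.*

The construction lets many events share one group of cones. Sharing can only shrink the feasible set. By (3), nothing is lost as long as every point $(q,\bar q^\pi)$ survives. At such a point, at most $(m+1)2^\kappa$ events are nearly tight, and hashing sends these to different groups. All other events have a slack bounded away from zero. We fold the graph of $h$ until the loss caused by sharing is smaller than that slack.

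Theorems 2 and 4 together give, for every divergence ball,

$$2^{\kappa-1}\ \le\ N_2(\mathcal U_{\phi,h}(p))\ \le\ 16m^42^\kappa+m.$$

**Remark 2.** The cones in Theorem 4 are obtained from $h$ by subtracting piecewise-quadratic functions. They need not be among the cones that a given solver implements.

## 5 Attaining the Bound II: Semidefinite Blocks

We now consider the quadratic distortions

$$h(t)=(1+\vartheta)t-\vartheta t^2,\qquad0<\vartheta\le1.\tag{8}$$

These are the Gini principles and, for $\vartheta=1$, the distortion in the portfolio study of JLH. With $y=((1+\vartheta)q-\bar q)/\vartheta$, the constraint of an event $J$ becomes $q(J)^2\le y(J)$. At $\bar q=\bar q^\pi$ we have $y_i=q_i^2+2q_i\sum_{j\text{ before }i}q_j$, and so

$$y(J)-q(J)^2=2\sum_{i\in J,\ j\notin J,\ j\text{ before }i}q_iq_j.\tag{9}$$

**Example 2.** For (8), one $m\times m$ block represents $\mathcal U_h(\Delta_m)$, so Theorem 1 can hold with equality. We adapt the ordering variables of single-machine scheduling (see Queyranne and Schulz, 1994). Require $q\in\Delta_m$ and an entrywise nonnegative matrix $Z$ with

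$$Q=(Z+Z^T)/2\succeq0,\qquad Q\mathbf 1=q,\qquad Z\mathbf 1=y.$$

Then $\mathbf 1^Ty=1$, and the Cauchy–Schwarz inequality gives $q(J)^2\le\mathbf 1_J^TQ\mathbf 1_J\le y(J)$. Conversely, $(q,\bar q^\pi)$ is obtained with $Z_{ii}=q_i^2$, with $Z_{ij}=2q_iq_j$ for $j$ before $i$, and with zeros elsewhere. By (3), the representation is exact.

The next theorem reduces the order needed from $m$ to about $\kappa$, and covers all smaller orders as well.

**Theorem 5.** *Let $h$ be as in (8), let $\mathcal D\subseteq\Delta_m$ be compact and convex with suppression number $\kappa$, and let $n\ge2$. Apart from the constraint $q\in\mathcal D$, the set $\mathcal U_h(\mathcal D)$ can be represented by $O(m^62^{\max\{\kappa-n,0\}})$ semidefinite blocks of order at most $n$. The implied constant is absolute.*

The difficulty is that the set of small states varies with $q$, so a block cannot be assigned to fixed states as in Example 1. Instead, each block receives $n-2$ linear measurements of the event, which distinguish the subsets of any $n-2$ small states. The remaining small states are hashed. We do not bound the number of linear constraints in this construction.

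By Theorems 2 and 5, for quadratic $h$, polynomially many blocks describe (2) if and only if their order may be as large as $\kappa-O(\log m)$. Here the $m$ cones of the divergence constraint are kept as they are.

## 6 Examples

Formula (4) gives the following values. The last column is for uniform $p$, and is to be capped at $m-1$.

| Divergence | $\phi(t)$ | $\psi(x)$, $0<x<1$ | $\kappa$ |
|---|---|---|---|
| Burg entropy | $-\log t+t-1$ | $\infty$ | $0$ |
| $\chi^2$-distance | $(t-1)^2/t$ | $\infty$ | $0$ |
| Kullback–Leibler | $t\log t-t+1$ | $-\log(1-x)$ | $\lfloor m(1-e^{-r})\rfloor$ |
| Modified $\chi^2$-distance | $(t-1)^2$ | $x/(1-x)$ | $\lfloor mr/(1+r)\rfloor$ |
| Variation distance | $\lvert t-1\rvert$ | $2x$ | $\lfloor mr/2\rfloor$ |

The Burg entropy and the Kullback–Leibler divergence differ only in the order of their arguments. Yet for uniform $p$ and a fixed radius, the first needs at most $3m-2$ three-dimensional cones in (2), and the second needs $2^{\Omega(m)}$.

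The portfolio problem in Section 7.3 of JLH has $m=360$, uniform $p$, the modified $\chi^2$-distance and $h(t)=2t-t^2$. With sample size $360$, its radius is about $1.123$, so $\kappa=190$. An exact representation of its composite uncertainty set needs at least $2^{189}$ second-order cones, or at least $2^{91}$ semidefinite blocks of order $100$. By Example 2, one block of order $360$ and one second-order cone suffice.

## 7 Concluding Remarks

Under our assumptions, the number of three-dimensional cones needed for the composite uncertainty set is $2^\kappa$, up to a factor polynomial in $m$. For quadratic distortions, each further unit of semidefinite order halves this number, again up to a polynomial factor. Among uniform robust counterparts with three-dimensional cones, that of JLH is optimal up to a constant factor.

We have not determined the number of cones needed for constraint (1) with one fixed divergence ball and general $p$. We also leave open whether Theorem 2 is sharp for large orders when $h$ is not quadratic and $\kappa$ is much smaller than $m$.

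# Online Appendix

## EC.1 Proofs

We use two facts about o-minimal structures (van den Dries, 1998, Chapters 6 and 7). A definable family of nonempty sets has a definable selection. A definable function of one real variable is $C^2$ outside a finite set.

For $t\in(0,1)$ and $s\in[0,1]$, write

$$B(t,s)=h(t)+h'(t)(s-t)-h(s).$$

This is positive for $t\ne s$. For $s\in(0,1)$, we have $B(t,s)\sim\frac12|h''(s)|(t-s)^2$ as $t\to s$.

The first lemma is the standard duality step behind the factorization theorem (Gouveia et al., 2013; Saunderson, 2020).

**Lemma EC.1.** *Let $C\neq\emptyset$ have a representation (5). Regard each linear inequality, and the inequality $1\ge0$, as a further cone $K_k=\mathbb R_+$. There are faces $F_k$ of $K_k$ and an affine space $\mathcal L$, containing all feasible $(x,y)$, with the following property. An affine function $\ell$ is nonnegative on $C$ if and only if*

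$$\ell(x)=\sum_k\langle a_k,A_k(x,y)\rangle\ \text{ on }\mathcal L\quad\text{for some }a_k\in F_k^*,\tag{EC.1}$$

*where $F_k^*$ is the dual cone within $\operatorname{span}F_k$. Moreover, $A_k(x,y)\in F_k$ for all feasible $(x,y)$. In particular, the set of affine functions that are nonnegative on $C$ is represented by the cones $F_k^*$, and $\operatorname{ord}(F_k^*)\le\operatorname{ord}(K_k)$.*

*Proof.* Let $F_k$ be the smallest face containing all feasible values of $A_k$. Let $\mathcal L$ be given by $A_k(x,y)\in\operatorname{span}F_k$ for all $k$. A relative interior point of the feasible set is mapped into the relative interior of every $F_k$. So Slater's condition holds on $\mathcal L$, and conic duality gives (EC.1). The converse is immediate.

Condition (EC.1) is a finite system of linear equations in $\ell$ and the $a_k$. Faces of semidefinite cones are isomorphic to semidefinite cones, and nontrivial faces of second-order cones are rays. All these cones are self-dual. For any other cone, taking a face and its dual does not increase the dimension. ∎

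The next lemma is the core of the lower bounds.

**Lemma EC.2.** *Let $I$ be an open interval. For $v\in\{0,1\}^d$ and $t\in I$, let $\ell_{v,t}$ be an affine function that is nonnegative on $C$ and depends definably on $t$. Suppose that for every $s\in I$ and $w\in\{0,1\}^d$ there are a sequence $x^\nu\in C$ and sequences $t_j^\nu\to s$ with $t_j^\nu\ne s$, for $j\in[d]$, such that:*

*(a) $\ell_{v,t}(x^\nu)\to D(t)$ for all $v$ and $t$, where $D(s)=0$ and $D(t)/(t-s)^2$ has a positive limit as $t\to s$;*

*(b) $\ell_{w,s}(x^\nu)=0$ for all $\nu$;*

*(c) $\ell_{v,t_j^\nu}(x^\nu)=o(|t_j^\nu-s|^4)$ whenever $v$ first differs from $w$ in coordinate $j$.*

*Then every representation of $C$ satisfies $\sum_{k=1}^N2^{\operatorname{ord}(K_k)}\ge2^{d+2}$.*

*Proof.* **Step 1: a generic point.** Choose multipliers $a_k(v,t)\in F_k^*$ for $\ell_{v,t}$ as in (EC.1), definably in $t$. After shrinking $I$, they are $C^2$ in $t$. Primes denote derivatives in $t$.

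For $V\subseteq\{0,1\}^d$, put $a_k(V,t)=\sum_{v\in V}a_k(v,t)$. We define a number $\operatorname{rk}_k(V)$ as follows.

- If $F_k^*$ is a semidefinite cone, it is the rank of $a_k(V,t)$.
- If $F_k^*$ is a second-order cone, it is $0$, $1$ or $2$ according to whether $a_k(V,t)$ is zero, a nonzero boundary point or an interior point.
- Otherwise, it is $\frac12\dim\operatorname{span}\{a_k(v,t),a_k'(v,t):v\in V\}$.

We call the first two cases *symmetric*. In every case, $\operatorname{rk}_k(V)$ is monotone in $V$. Ranks are lower semicontinuous in $t$ and take finitely many values. So we can shrink $I$ until all the numbers $\operatorname{rk}_k(V)$ are independent of $t$. We also arrange that, for each $k$, every subfamily of the vectors $a_k(v,t)$ and $a_k'(v,t)$ spans a space of constant dimension. Fix $s\in I$.

**Step 2: assigning a cone to each $w$.** Fix $w$. Choose $y^\nu$ such that $(x^\nu,y^\nu)$ is feasible, and put

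$$f_k^\nu(v,t)=\langle a_k(v,t),A_k(x^\nu,y^\nu)\rangle.$$

These functions are nonnegative, and their sum over $k$ is $\ell_{v,t}(x^\nu)$. By (a), they are pointwise bounded in $\nu$. They lie in a fixed finite-dimensional space of functions that are $C^2$ in $t$. Along a subsequence, therefore, each $f_k^\nu$ converges to some $f_k$ in that space, locally uniformly and together with two derivatives.

We have $f_k\ge0$ and $\sum_kf_k(v,t)=D(t)$. Hence

$$f_k(v,s)=f_k'(v,s)=0\quad\text{for all }k\text{ and }v,\tag{EC.2}$$

and some $k$ has $\gamma:=f_k''(w,s)>0$. Assign $w$ to one such $k$. Let $W_k$ be the set of all $w$ assigned to $k$.

**Step 3: the rank grows.** Let $w\in W_k$. Let $V$ be a possibly empty set of vectors that all first differ from $w$ in the same coordinate $j$. We claim that

$$\operatorname{rk}_k(V\cup\{w\})\ge\operatorname{rk}_k(V)+1.\tag{EC.3}$$

Use the functions $f^\nu=f_k^\nu$ constructed for $w$. Put $t^\nu=t_j^\nu$, or $t^\nu=s+1/\nu$ if $V$ is empty, and let $e_\nu=t^\nu-s$. By (b), the function $f^\nu(w,\cdot)$ and its derivative vanish at $s$. The convergence of the second derivatives gives

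$$f^\nu(w,t^\nu)\sim\tfrac12\gamma e_\nu^2,\qquad(f^\nu)'(w,t^\nu)\sim\gamma e_\nu.\tag{EC.4}$$

For $v\in V$, we have

$$f^\nu(v,t^\nu)=o(e_\nu^4),\qquad(f^\nu)'(v,t^\nu)=o(e_\nu^2).\tag{EC.5}$$

The first estimate follows from (c). For the second, write $f=f^\nu(v,\cdot)$. For small $|u|$ we have $0\le f(t^\nu+u)\le f(t^\nu)+f'(t^\nu)u+Mu^2$, with $M$ independent of $\nu$. Taking $u=\pm\sqrt{f(t^\nu)}$ yields $|f'(t^\nu)|\le(1+M)\sqrt{f(t^\nu)}$. This bound also holds when $f(t^\nu)=0$, because $t^\nu$ is then a minimum.

Suppose that (EC.3) fails in a symmetric case. Then $a_k(w,t)$ lies in the smallest face containing $a_k(V,t)$, for all $t\in I$. Since $a_k(V,t)$ is continuous and has constant rank, there is a constant $M'$ with $M'a_k(V,t)-a_k(w,t)\in F_k^*$ for all $t$ near $s$. It follows that $f^\nu(w,t^\nu)\le M'\sum_{v\in V}f^\nu(v,t^\nu)$. This contradicts (EC.4) and (EC.5).

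In the remaining case, let $E(t)=\operatorname{span}\{a_k(v,t),a_k'(v,t):v\in V\}$. A continuous vector in the span of a continuous family of constant rank has locally bounded coefficients, because the pseudoinverse is then continuous. So there are two possibilities to exclude.

- If $a_k(w,t)\in E(t)$ on $I$, then (EC.5) gives $f^\nu(w,t^\nu)=o(e_\nu^2)$.
- If $a_k'(w,t)\in E(t)+\mathbb Ra_k(w,t)$ on $I$, then $(f^\nu)'(w,t^\nu)=O(e_\nu^2)$.

Both contradict (EC.4). By Step 1, each membership holds either everywhere on $I$ or nowhere. So the dimension grows by two, which proves (EC.3).

**Step 4: the rank stays below the order.** Suppose that $w\in W_k$, and use the limit $f_k$ constructed for $w$. We claim that

$$\operatorname{rk}_k(W_k)<\operatorname{ord}(K_k).\tag{EC.6}$$

In a symmetric case, suppose that $a_k(W_k,s)$ is an interior point. Then, for each $t$, a multiple of it dominates $a_k(w,t)$ in the cone order. Thus $f^\nu_k(w,t)$ is at most a fixed multiple of $\sum_{v\in W_k}f_k^\nu(v,s)$, which tends to zero by (EC.2). So $f_k(w,\cdot)\equiv0$, contrary to $\gamma>0$.

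In the remaining case, $f_k(v,t)=\langle a_k(v,t),b\rangle$ for some $b\in\operatorname{span}F_k$, and $b\ne0$ since $\gamma>0$. By (EC.2), $b$ is orthogonal to all $a_k(v,s)$ and $a_k'(v,s)$. Hence $2\operatorname{rk}_k(W_k)<\dim F_k$. This proves (EC.6).

**Step 5: counting.** We show by induction that every nonempty $V\subseteq W_k$ satisfies $|V|\le2^{\lfloor\operatorname{rk}_k(V)\rfloor-1}$. For a singleton, this is (EC.3) applied to the empty set. Otherwise, split $V$ into nonempty sets $V_0$ and $V_1$ according to the first coordinate that is not constant on $V$. Apply (EC.3) to one part and an element of the other. This gives $\operatorname{rk}_k(V)\ge\operatorname{rk}_k(V_i)+1$ for $i=0,1$, and the induction closes.

By (EC.6), $|W_k|\le2^{\operatorname{ord}(K_k)-2}$. In particular, $W_k$ is empty for the linear inequalities. The sets $W_k$ partition $\{0,1\}^d$, so summing over $k$ proves the lemma. ∎

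**Proof of Theorem 1.** Let $q^\circ$ be the given vector, and label its zero coordinates $1,\dots,d$. Split the other states into nonempty sets $L$ and $R$. Let $I\subset(0,1)$ be a small open interval around $q^\circ(L)$. For an event $J$ and $t\in(0,1)$, the affine function

$$\ell_{J,t}(q,\bar q)=h(t)+h'(t)(q(J)-t)-\bar q(J)$$

is nonnegative on $\mathcal U_h(\Delta_m)$. Put $J_v=L\cup\{j\in[d]:v_j=1\}$ and $\ell_{v,t}=\ell_{J_v,t}$.

Fix $s\in I$ and $w$. Give state $j\in[d]$ the mass $\varepsilon_j=\nu^{-5^j}$. Give $L$ and $R$ the total masses

$$s-\sum_{j:w_j=1}\varepsilon_j\qquad\text{and}\qquad1-s-\sum_{j:w_j=0}\varepsilon_j,$$

each divided in proportion to $q^\circ$. If $I$ is small and $\nu$ is large, this vector $q$ lies in $\mathcal D$. Let $\pi$ rank the states in four consecutive groups:

1. the states of $L$;
2. the states with $w_j=1$, by increasing $j$;
3. the states with $w_j=0$, by decreasing $j$;
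4. the states of $R$.

Set $x^\nu=(q,\bar q^\pi)$. The intervals of the states in $[d]$ shrink to $s$, so $\bar q^\pi_j=O(\varepsilon_j)$.

We check the conditions of Lemma EC.2. For every $v$, we have $q(J_v)\to s$ and $\bar q^\pi(J_v)\to h(s)$. So (a) holds with $D(t)=B(t,s)$. The event $J_w$ is a prefix of mass $s$, which gives (b).

For (c), let $w^j$ agree with $w$ before coordinate $j$ and equal $1-w_j$ from coordinate $j$ onward. Then $J_{w^j}$ is a prefix. It ends just before state $j$ if $w_j=1$, and it ends with state $j$ if $w_j=0$. Put $t_j^\nu=q(J_{w^j})$. Then $t_j^\nu\to s$, $|t_j^\nu-s|\ge\varepsilon_j$ and $\ell_{w^j,t_j^\nu}(x^\nu)=0$. If $v$ first differs from $w$ in coordinate $j$, then $J_v$ and $J_{w^j}$ differ only in states $i\in[d]$ with $i>j$. Hence $\ell_{v,t_j^\nu}(x^\nu)=O(\varepsilon_j^5)$, which gives (c). ∎

**Proof of Theorem 2.** If $\kappa=0$, apply Theorem 1 at $p$ with $d=0$. Now let $\kappa\ge1$, so that $\phi(0)<\infty$. Choose a set $Z$ of $\kappa$ states with $\psi(p(Z))\le r$, and remove one state from it to obtain $Z'$. Since $\psi$ is convex and $\psi(0)=0$,

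$$\psi(p(Z'))\le\frac{p(Z')}{p(Z)}\,r<r.$$

The divergence is continuous on $\Delta_m$. So the ball contains a relative neighborhood of $p$ conditioned on $[m]\setminus Z'$. Apply Theorem 1 with $d=\kappa-1\le m-2$. ∎

**Proof of Theorem 3.** Let $\mathcal Q$ be a uniform robust counterpart. Letting $r\to\infty$ in (6) shows that $\gamma\ge0$ on $\mathcal Q$. Define

$$\mathcal U'=\{(p,\bar q):\ p\in\Delta_m,\ \ c_0+\tau^Tp-z^T\bar q\ge0\ \ \forall(z,c_0,\tau,\gamma)\in\mathcal Q\}.$$

By Lemma EC.1, a representation of $\mathcal Q$ yields one of $\mathcal U'$ in which no order increases.

Let $p$ be positive. Since $\gamma\ge0$, we have $(p,\bar q)\in\mathcal U'$ if and only if $z^T\bar q$ is at most the value (6) for all $z$ and all $r>0$. As $r\downarrow0$, the compact balls decrease to $\{p\}$. Also, $\rho_{h,q}(z)$ is continuous in $q$, by (3). So the condition says that $z^T\bar q\le\rho_{h,p}(z)$ for all $z$, that is, $\bar q\in M_h(p)$.

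Thus the closed convex sets $\mathcal U'$ and $\mathcal U_h(\Delta_m)$ agree where $p$ is positive. Each is the closure of that nonempty part, so they are equal. Theorem 1 now gives the lower bound.

For the upper bound, let $\mathcal W$ be the set of $(p,r,\bar q)$ such that $p\in\Delta_m$ and $\bar q\in M_h(q)$ for some $q\in\Delta_m$ with divergence at most $r$ from $p$. At boundary points $p$, use the closed perspective of $\phi$. By Example 1, $\mathcal W$ is represented by $2^{m-n+2}+m$ cones of order at most $n$. By Lemma EC.1, so is

$$\mathcal Q=\{(z,c_0,\tau,\gamma):\ c_0+\tau^Tp+\gamma r-z^T\bar q\ge0\ \text{ on }\mathcal W\}.$$

For fixed $z$, the function $(p,r)\mapsto\sup\{z^T\bar q:(p,r,\bar q)\in\mathcal W\}$ is concave and finite on $\Delta_m\times[0,\infty)$. On the relative interior of this domain, it equals the infimum of its affine majorants. This is (6). ∎

**Proof of Proposition 1.** Let $C$ be the projection of $\mathcal U_h(\mathcal D)$ onto $\bar q$. It is compact and convex. Hence $\bar q\in C$ if and only if $c-z^T\bar q\ge0$ on the set in the proposition. By Lemma EC.1, it suffices to prove the bound for $C$.

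Put $d=m/2-2$, $L=\{d+1\}$, $R=\{d+2\}$ and $I=(0,1/2)$. Define $J_v$ as in the proof of Theorem 1, and let $\tilde J_v$ be the complement of its mirror image under $i\mapsto m+1-i$. Since $h'>0$ on $(0,1)$, the function

$$\ell_{v,t}=\frac{\ell_{J_v,t}}{h'(t)}+\frac{\ell_{\tilde J_v,1-t}}{h'(1-t)}$$

is nonnegative on $\mathcal U_h(\mathcal D)$. There it depends only on $\bar q$, because $q(J_v)+q(\tilde J_v)=1$.

Construct the masses and the ranking of the first $m/2$ states as in the proof of Theorem 1, but reduce the mass of $R$ by $1/2$. Then append the mirror images of these states, with the same masses and in reverse order. Whenever $J_v$ is a prefix, so is $\tilde J_v$. Conditions (b) and (c) of Lemma EC.2 therefore follow as before. Condition (a) holds with

$$D(t)=\frac{B(t,s)}{h'(t)}+\frac{B(1-t,1-s)}{h'(1-t)}.$$

The lemma gives the bound $2^{d+2}=2^{m/2}$. ∎

Both constructions use the following disjunctive argument (Balas, 1998).

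**Lemma EC.3.** *Let $\mathcal V_1,\dots,\mathcal V_H\subseteq\mathcal U_h(\Delta_m)$ have representations. Suppose that every point $(q,\bar q^\pi)$ with $q\in\mathcal D$ lies in one of these sets. Then $\mathcal U_h(\mathcal D)$ is represented by all their cones together with the constraint $q\in\mathcal D$.*

*Proof.* Discard empty sets. Give the $j$-th representation its own variables $x^j$ and $y^j$, and multiply its constant terms by $\lambda_j\ge0$. Require $\sum_j\lambda_j=1$ and $x=\sum_jx^j$. If $\lambda_j>0$, then $x^j/\lambda_j\in\mathcal V_j$. If $\lambda_j=0$, then $x^j$ is a recession direction of the bounded set $\mathcal V_j$, so $x^j=0$. The system thus describes the convex hull of the union. This hull lies in $\mathcal U_h(\Delta_m)$ and, by (3), contains $\mathcal U_h(\mathcal D)$. ∎

Given a ranking $\pi$ and a set $T$ of states, call an event $J$ *critical* if $J\setminus T$ is a prefix of the ranking restricted to $[m]\setminus T$. If $J$ is not critical, there are states $i\in J$ and $j\notin J$, both outside $T$, with $j$ before $i$.

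**Proof of Theorem 4.** **Step 1: non-critical events have slack.** Fix $q\in\mathcal D$ and $\pi$, and let $T=\{i:q_i<\delta\}$. Put

$$\mu=\min_{\delta\le x\le1-\delta}\ \min\{B(x,x-\delta),B(x,x+\delta)\}>0.$$

We claim that every non-critical event $J$ satisfies

$$\delta\le q(J)\le1-\delta,\qquad\bar q^\pi(J)\le h(q(J))-\mu.\tag{EC.7}$$

Take $i$ and $j$ as above. Both have mass at least $\delta$, which gives the first statement. Let $x=q(J)$, and let $E\subseteq[0,1]$ be the union of the intervals of the states in $J$. Since $E$ has length $x$,

$$h(x)-\bar q^\pi(J)=\int_{E\,\triangle\,[0,x]}|h'(t)-h'(x)|\,dt.$$

Either the interval of $j$ lies in $[0,x]$, or the interval of $i$ lies in $[x,1]$. So the domain of integration contains an interval of length $\delta$ on one side of $x$. The integrand increases away from $x$, and hence the integral is at least $\mu$.

**Step 2: a decomposition of $h$.** Choose $t_0\in(0,\delta)$ with $h(t_0)\le\mu/4$ and $t_0h'(1/2)\le\mu/4$. Choose $\epsilon\in(0,\mu/16]$ smaller than the minimum of $|h''|$ on $[t_0,1-t_0]$. For $\sigma>0$, define

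$$c_l=|h''(t_l)|-\epsilon,\qquad t_{l+1}=t_l+\sigma\sqrt{2/c_l},$$

and stop at the first index $M$ with $t_M\ge1-t_0$. Take $\sigma$ so small that $\sigma^2\le\mu/4$, that $t_M\le1-t_0/2$, and that $h''$ varies by at most $\epsilon$ on each cell $[t_l,t_{l+1}]$. All these choices depend only on $h$ and $\delta$.

Let $g$ be the $C^1$ function that has the same value and slope as $h$ at $t_0$, has second derivative $-c_l$ on the $l$-th cell, and is affine outside $[t_0,t_M]$. Let $\tilde h$ equal $h$ on $[t_0,t_M]$ and continue along its tangents outside. Put $e_0=\tilde h-g$. Write $h-\tilde h=e_1+e_2$, where $e_1$ vanishes on $[t_0,1]$ and $e_2$ vanishes on $[0,t_M]$. Then

$$h=g+e_0+e_1+e_2,$$

and all four terms are concave. Indeed, $e_0''\in[-2\epsilon,0]$ on each cell and $e_0'(t_0)=0$, so $e_0$ is also $2\epsilon$-Lipschitz. The function $e_1$ is non-decreasing and $e_2$ is non-increasing. By the choice of $t_0$, both take values in $[-\mu/4,0]$.

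Let $G_l$ be the tangent of $g$ at $t_l$, for $0\le l\le M$. On the $l$-th cell,

$$\sqrt{G_l(x)-g(x)}+\sqrt{G_{l+1}(x)-g(x)}=\sigma.\tag{EC.8}$$

Define the compact convex set

$$\mathcal S=\{(u_0,u_1)\in[0,\sigma^2]^2:\sqrt{u_0}+\sqrt{u_1}\ge\sigma\}.$$

For every $x\in[0,1]$, we claim that

$$g(x)=\max_{u\in\mathcal S}\ \min_{0\le l\le M}\{G_l(x)-u_{l\bmod2}\}.\tag{EC.9}$$

Let $x$ lie in the $l$-th cell. If the terms for $l$ and $l+1$ both exceeded $g(x)$, then (EC.8) would give $\sqrt{u_0}+\sqrt{u_1}<\sigma$. So the maximum is at most $g(x)$. For equality, choose $u$ so that both terms equal $g(x)$. Every other index $l'$ has $G_{l'}(x)-g(x)\ge\sigma^2$, because this difference increases away from $t_{l'}$ and equals $\sigma^2$ at the neighboring grid points. If $x$ lies outside the grid, then $g(x)=G_l(x)$ for $l=0$ or $l=M$. In that case take $u_{l\bmod2}=0$ and the other coordinate equal to $\sigma^2$.

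**Step 3: sharing cones.** Let $\chi$ assign a color to each event. For each color, introduce $u\in\mathcal S$ and three pairs $(\xi_a,\zeta_a)$, for $a=0,1,2$, with

$$\xi_a\in[0,1],\qquad\min_{[0,1]}e_a\le\zeta_a\le e_a(\xi_a).$$

These are four compact convex sets in the plane, so they take four three-dimensional cones. For each event $J$, impose the following linear constraints on the variables of its color:

$$\xi_1\le q(J)\le\xi_2,$$
$$\bar q(J)\le G_l(q(J))-u_{l\bmod2}+\zeta_0\pm2\epsilon\,(q(J)-\xi_0)+\zeta_1+\zeta_2,\tag{EC.10}$$

for all $l$ and both signs. Add $q\in\Delta_m$ and $\mathbf 1^T\bar q=1$. Let $\mathcal V_\chi$ be the resulting set of $(q,\bar q)$.

Take the worst $l$ and the worst sign in (EC.10). By (EC.9), the Lipschitz bound on $e_0$ and the monotonicity of $e_1$ and $e_2$, the right-hand side is then at most $h(q(J))$. Hence $\mathcal V_\chi\subseteq\mathcal U_h(\Delta_m)$.

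Conversely, suppose that $\chi$ is injective on the critical events of $(q,\pi)$. We show that $(q,\bar q^\pi)\in\mathcal V_\chi$. For a given color, let $x$ be the probability of its critical event, or $1/2$ if it has none. Choose $u$ optimal in (EC.9) at $x$, and set

$$\xi_0=x,\qquad\xi_1=\min\{x,t_0\},\qquad\xi_2=\max\{x,t_M\},\qquad\zeta_a=e_a(\xi_a)=e_a(x).$$

For the critical event, every right-hand side of (EC.10) is at least $h(x)$. For a non-critical event $J$, (EC.7) gives $\xi_1\le q(J)\le\xi_2$, and every right-hand side is at least

$$g(q(J))-\sigma^2+e_0(q(J))-4\epsilon-\mu/2\ \ge\ h(q(J))-\mu\ \ge\ \bar q^\pi(J).$$

**Step 4: choosing the colors.** If $\kappa=0$, the critical events are the prefixes. Color each nontrivial event by its cardinality, and omit the constraints of $\emptyset$ and $[m]$. All nontrivial events have probability in $[\delta,1-\delta]$, so we may fix $\xi_1=t_0$, $\xi_2=t_M$ and $\zeta_1=\zeta_2=0$. This leaves two cones for each of $m-1$ colors.

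In general, identify events with vectors in $\mathbb F_2^m$. The sum of two critical events consists of a subset of $T$ and a possibly empty interval of the restricted ranking. So there are at most $m^22^\kappa$ such sums. Choose $b$ with $2m^22^\kappa\le2^b<4m^22^\kappa$. A uniformly random linear map $\chi:\mathbb F_2^m\to\mathbb F_2^b$ sends a given nonzero vector to zero with probability $2^{-b}$. It is therefore injective on the critical events with probability at least $1/2$.

There are at most $m!\,2^m<2^{m^2}$ pairs $(\pi,T)$. By the union bound, some family of $m^2$ maps contains a suitable map for every pair with $|T|\le\kappa$. Lemma EC.3 gives a representation with at most $4\cdot2^b\cdot m^2<16m^42^\kappa$ cones.

**Step 5: the linear constraints.** For each $\chi$, the constraints indexed by events form $2M+4$ families of the type

$$\sum_{j\in J}\alpha_j\le\beta_{\chi(J)}\quad\text{for all }J,$$

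where the $\alpha_j$ and $\beta_c$ are affine in the variables. Each family has a longest-path formulation (Martin et al., 1990). Introduce a variable $\omega_{j,c}$ for each color $c$ of a subset of $[j]$, with $\omega_{0,0}=0$. Impose

$$\omega_{j,c}\ge\omega_{j-1,c},\qquad\omega_{j,c+\chi(\{j\})}\ge\omega_{j-1,c}+\alpha_j,\qquad\omega_{m,c}\le\beta_c,$$

wherever the variables exist. This has size $O(m2^b)$, and the same recursion works for coloring by cardinality. The total size is $O(Mm^52^\kappa)$. ∎

**Proof of Theorem 5.** Put $d=\min\{n-2,\kappa\}$. We use blocks of order $d+2$ and work with the variables $(q,y)$.

**Step 1: parameters.** Let $\theta_k=(1,k,\dots,k^{d-1})\in\mathbb R^d$ for $k\in[m]$, and write $\theta(S)=\sum_{k\in S}\theta_k$. Any $d$ of these vectors are linearly independent. So there is a constant $\Gamma\ge1$ with the following property. Whenever values in $[-1,1]$ are prescribed for at most $d$ of the numbers $\beta^T\theta_k$, some $\beta\in\mathbb R^d$ attains them and has $\sum_{k=1}^m|\beta^T\theta_k|\le\Gamma$.

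Choose $\eta>0$ with $\eta<1/(2m^2(m+2))$ and $\Gamma\eta\le1/(2m)$. With $\delta$ from (7), put $\delta_a=\eta^a\delta$.

A *scheme* consists of a set $A\subseteq[m]$ and an $\mathbb F_2$-linear map $\chi$ from the subsets of $[m]\setminus A$ to $\mathbb F_2^{\kappa-d+1}$. It *fits* $T$ if $|T\cap A|\le d$ and $\chi$ is injective on the subsets of $T\setminus A$.

Some family of $2m^2$ schemes contains a fitting scheme for every $T$ with $|T|\le\kappa$. It suffices to consider $|T|=\kappa$. Draw a number uniformly from $[0,1]$, and put each state in $A$ independently with that probability. Then $|T\cap A|=d$ with probability $1/(\kappa+1)\ge1/m$. Given this, a random $\chi$ is injective as required with probability at least $1/2$. So $2m^2$ independent schemes all fail with probability at most $e^{-m}<2^{-m}$, and the union bound applies.

**Step 2: the constraints.** We define one set $\mathcal V$ for each scheme in this family, each $a\in\{0,\dots,m-1\}$ and each shift $\iota\in\{0,\dots,m+1\}$. Put

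$$\sigma=\frac{\delta_a}{2m},\qquad t_l=\Big(l+\frac{\iota}{m+2}\Big)\sigma\quad(l\in\mathbb Z).$$

Add two dummy states: $0$ counts as belonging to every event, and $m+1$ to none. For each $i\in\{0,\dots,m\}$, each $j\in\{1,\dots,m+1\}$ and each color $c$, introduce a matrix $X_{ijc}\succeq0$ of order $d+2$. For an event $J$ and $\xi\in\mathbb R$, put

$$v_J(\xi)=\big(-\xi,\ 1,\ \theta(J\cap A)\big),\qquad Q_J(\xi)=\sum_{i\in J,\ j\notin J}v_J(\xi)^TX_{i,j,\chi(J\setminus A)}\,v_J(\xi).$$

This is a nonnegative quadratic polynomial in $\xi$, and its coefficients are linear in the matrices. Require $q\in\Delta_m$ and $\mathbf 1^Ty=1$. For each $J$, require that the coefficient of $\xi^2$ in $Q_J$ is at least one. Finally, for each $J$ and each $t_l\in[-\sigma,1+\sigma]$, require

$$y(J)-2t_l\,q(J)+t_l^2\ \ge\ \begin{cases}Q_J(0),&l\text{ even},\\ Q_J(\sigma),&l\text{ odd}.\end{cases}\tag{EC.11}$$

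We check that $\mathcal V\subseteq\mathcal U_h(\Delta_m)$. If $\xi^*$ minimizes $Q_J$, then $Q_J(\xi)\ge(\xi-\xi^*)^2$. Hence $\sqrt{Q_J(0)}+\sqrt{Q_J(\sigma)}\ge\sigma$. Suppose that $y(J)<q(J)^2$, and let $q(J)\in[t_l,t_{l+1}]$. Then (EC.11) makes this sum smaller than $|q(J)-t_l|+|q(J)-t_{l+1}|=\sigma$, a contradiction.

**Step 3: every point $(q,\bar q^\pi)$ is covered.** Fix $q\in\mathcal D$ and $\pi$. At most $\kappa\le m-1$ coordinates lie below $\delta_0$. So for some $a\le m-1$, no coordinate lies in $[\delta_{a+1},\delta_a)$. Let $T=\{i:q_i<\delta_{a+1}\}$, and take a scheme that fits $T$.

The probabilities of the critical events lie in at most $m+1$ intervals $[q(P),q(P)+q(T)]$, one for each prefix $P$ of the restricted ranking. Each interval is shorter than $\sigma/(m+2)$, so it meets at most one of the $m+2$ shifted grids. Choose a shift whose grid meets none of them. Let $\varphi(x)\in[0,\sigma]$ be the distance from $x$ to the nearest $t_l$ with $l$ even. Then $\sigma-\varphi(x)$ is the distance to the nearest $t_l$ with $l$ odd. On each of our intervals, $\varphi$ is affine with slope $\pm1$.

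List the state $0$, then the states outside $T$ in the order $\pi$, and then the state $m+1$. Set $X_{ijc}=0$ unless $j$ directly follows $i$ in this list. If it does, let $P$ be the prefix of the restricted ranking that ends at $i$, with $P=\emptyset$ for $i=0$. Set $X_{ijc}=bb^T$, where $b=(1,\beta_0,\beta)$ is chosen as follows.

Since the scheme fits $T$, at most one set $T'\subseteq T\setminus A$ has $\chi((P\setminus A)\cup T')=c$. If there is none, take $\beta_0=0$ and $\beta=0$. Otherwise, choose $\beta$ with $\beta^T\theta_k=\pm q_k$ for $k\in T\cap A$, where the sign is the slope of $\varphi$ on the interval of $P$. By Step 1, we can arrange that $\sum_k|\beta^T\theta_k|\le\Gamma\delta_{a+1}\le\sigma$. Put

$$\beta_0=\varphi(q(P\cup T'))-\beta^T\theta(P\cap A).$$

For any event $J$, we have $v_J(\xi)^TX_{ijc}v_J(\xi)=(\lambda-\xi)^2$, where $\lambda=\beta_0+\beta^T\theta(J\cap A)$. By construction, $\lambda\in[-\sigma,2\sigma]$. If $J\setminus T=P$ and $\chi(J\setminus A)=c$, then $T'=(J\cap T)\setminus A$, and

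$$\lambda=\varphi(q(P\cup T'))\pm q(J\cap T\cap A)=\varphi(q(J)).$$

The list starts inside $J$ and ends outside it. So every event has at least one, and at most $m$, consecutive pairs with $i\in J$ and $j\notin J$. In particular, the coefficient of $\xi^2$ in $Q_J$ is at least one.

The left-hand side of (EC.11) equals $y(J)-q(J)^2+(q(J)-t_l)^2$. There are two cases.

- If $J$ is critical, it has exactly one such pair, and $Q_J(\xi)=(\varphi(q(J))-\xi)^2$. The right-hand side of (EC.11) is then at most $(q(J)-t_l)^2$.
- If $J$ is not critical, then (9) gives $y(J)-q(J)^2\ge2\delta_a^2$. The right-hand side of (EC.11) is at most $4m\sigma^2=\delta_a^2/m$.

In both cases (EC.11) holds, so the point lies in $\mathcal V$.

**Step 4: counting.** There are $2m^2\cdot m\cdot(m+2)$ sets $\mathcal V$, each with $(m+1)^22^{\kappa-d+1}$ blocks. Lemma EC.3 gives a representation with $O(m^62^{\kappa-d})$ blocks. Since $\kappa-d\le\max\{\kappa-n,0\}+2$, the theorem follows. ∎
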